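# Sharp time-scale separation thresholds for aggregating cut-balanced consensus networks with many equal-size clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus networks made of $m$ clusters of $s$ agents each, with cut-balanced interactions inside and between the clusters. Replacing each cluster by one weighted average is known to be justified when the ratio $\varepsilon$ of external to internal weights tends to zero. We ask how small $\varepsilon$ must be, as a function of $m$, for the resulting aggregate system to stay accurate at all times. For fixed $s$ and fixed cut-balance constants, we determine the worst-case threshold up to a constant factor. For undirected networks it is $1/\sqrt{\log m}$ if the weights are fixed and $\log\log m/\log m$ if they vary in time. For balanced directed networks it is $1/m$ in both cases. For unbalanced networks it is $m^{-3/2}$ if the weights are fixed and $\kappa^{-m/2}$ if they vary, with an explicit $\kappa>1$. The error bounds require neither persistent connectivity between the clusters nor the existence of time averages.

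## I. Introduction

A large network of weakly coupled clusters is commonly studied through a smaller model with one state per cluster. For fixed undirected graphs this reduction is justified by singular perturbation theory [1], [2]. Martin, Morărescu and Nešić [3] extended it to time-varying directed graphs. They identified the weighted averages that serve as aggregate states and proved an approximation result on the whole time axis, in the limit where a coupling ratio $\varepsilon$ tends to zero.

In this limit the fixed undirected case and the time-varying directed case look alike. The reduction is meant for large networks, however, and the limit is taken with the number $m$ of clusters held constant. Our goal is to find how small $\varepsilon$ must be when $m$ is large, and thereby to measure what is paid for directed links and what is paid for time variation.

To our knowledge this question has not been addressed. The closest work is [3] and its sequel [4], which approximates the contribution of each agent to the consensus value. Convergence rates for fixed undirected clustered networks are obtained in [5] under a spectral condition. Error bounds for aggregated Markov chains such as those of [6] accumulate a defect over time. That approach gives a uniform estimate in terms of a relaxation time, which can be arbitrarily large even for three clusters. Bounds free of relaxation times are known for stationary distributions under relative perturbations of the transition probabilities [7], [8], but they cover neither transients nor time-varying weights.

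For cut-balanced networks whose clusters have a common fixed size, the contributions are the following:

- we bound the aggregation error by $C\varepsilon\Lambda(m)$, **uniformly in time and with no connectivity assumption between clusters**;
- we show that **the factor $\Lambda(m)$ has the optimal order in each of six classes of networks**;
- we find that **imbalance and time variation together force an exponentially small $\varepsilon$ in the worst case**, while either one alone costs at most a power of $m$.

Section II states the model and the main results. Section III collects estimates on the two time scales, and Section IV proves the error bounds. Section V constructs the networks that make them sharp. Three technical proofs are deferred to the Appendix.

**Notation.** We write $\|\cdot\|$ for the infinity norm of vectors and the induced matrix norm, $\mathbf 1$ for a vector of ones, and $\operatorname{diam}u=\max_i u_i-\min_i u_i$. A hat denotes a Laplace transform. Unless stated otherwise, the positive constants $C,\lambda$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the parameters $s,K_I,K_E$ introduced below. The value of $C$ may change between lines. Differential relations hold almost everywhere.

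## II. Preliminaries

### A. Model statement

The set $\mathcal N$ of $n=sm$ agents is divided into $m\ge3$ clusters $\mathcal C_1,\dots,\mathcal C_m$ of size $s\ge2$. The states obey

$$\dot x_i=\sum_{j\ne i}a_{ij}(t)(x_j-x_i),\qquad i\in\mathcal N,\tag{1}$$

with measurable, locally bounded weights $a_{ij}\ge0$. In matrix form $\dot x=-Lx$, where $L=L^I+L^E$. The Laplacian $L^I=\operatorname{diag}(L^1,\dots,L^m)$ contains the links inside clusters, and $L^E$ contains the others. For disjoint sets of agents, put $w_{A\leftarrow B}=\sum_{i\in A,j\in B}a_{ij}$.

### B. Framework assumptions

The following conditions hold for all $t\ge0$, with constants $K_I,K_E\ge1$ and $\varepsilon>0$.

**Assumption 1 (Internal weights).** For each $k$ and each nonempty $S\subsetneq\mathcal C_k$,
$$1\le w_{S\leftarrow\mathcal C_k\setminus S}\le K_I\,w_{\mathcal C_k\setminus S\leftarrow S}.$$

**Assumption 2 (External reciprocity).** For each union $U$ of clusters,
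$$w_{U\leftarrow\mathcal N\setminus U}\le K_E\,w_{\mathcal N\setminus U\leftarrow U}.$$

**Assumption 3 (Weak coupling).** For each $k$, $\;w_{\mathcal C_k\leftarrow\mathcal N\setminus\mathcal C_k}\le\varepsilon$.

*Remark 1.* The lower bound $1$ in Assumption 1 amounts to working in the fast time of [3], so $\varepsilon$ has the same meaning as there. Assumption 2 is the cut-balance condition of [9] applied to clusters. The inter-cluster hypothesis of [3] instead compares the total incoming and outgoing weights of clusters, and asks every cut between clusters to carry weight at least $\underline a\varepsilon$. Together with Assumption 3, it implies Assumption 2 with $K_E=m/\underline a$. We impose no lower bound on external weights.

Define
$$\kappa=K_EK_I^{\,s-1}.$$
We call the class of networks satisfying the assumptions *balanced* if $\kappa=1$ and *unbalanced* if $\kappa>1$. The *undirected* networks are the balanced ones with $a_{ij}=a_{ji}$. A network is *fixed* if its weights are constant.

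### C. Contributions

We use the aggregate variables of [3]. Let $\Phi^k(t,\tau)$ be the transition matrix from time $t$ to time $\tau$ of the isolated cluster $\dot u=-L^ku$. As $\tau\to\infty$ it converges to $\mathbf 1q^k(t)^\top$, where $q^k(t)$ is a probability vector (Lemma 2). Set
$$J=\operatorname{diag}\big((q^1)^\top,\dots,(q^m)^\top\big),\qquad H=\operatorname{diag}(\mathbf 1,\dots,\mathbf 1),\qquad y=Jx.$$
Neglecting the disagreement inside clusters gives the *aggregate system*

$$\dot{\bar y}=-\bar L(t)\bar y,\qquad \bar y(0)=y(0),\qquad \bar L=JL^EH.\tag{2}$$

It is a consensus system with weights $b_{kl}=\sum_{i\in\mathcal C_k,\,j\in\mathcal C_l}q^k_ia_{ij}$ for $k\neq l$, and we put $b_{kk}=0$. The *aggregation error* is
$$\mathcal E=\sup_{x(0)\in[0,1]^n}\ \sup_{t\ge0}\ \|y(t)-\bar y(t)\|.$$
Define $\Lambda(m)$ by the following table.

| Class | Fixed | Time-varying |
|---|---|---|
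| Undirected | $\sqrt{\log m}$ | $\log m/\log\log m$ |
| Balanced | $m$ | $m$ |
| Unbalanced | $m^{3/2}$ | $\kappa^{m/2}$ |

**Theorem 1.** *Under Assumptions 1–3, every network in each of the six classes satisfies*
$$\mathcal E\le C\varepsilon\Lambda(m).$$
*Moreover, for $x(0)\in[0,1]^n$ and all $t\ge0$,*
$$\|x(t)-H\bar y(t)\|\le C\big(\varepsilon\Lambda(m)+e^{-\lambda t}\big).$$

**Theorem 2.** *There are positive constants $c_0,C_0,m_0$, depending only on $s,K_I,K_E$, with the following property. For each of the six classes, if $m\ge m_0$ and $\varepsilon\ge C_0/\Lambda(m)$, then some network of that class satisfies Assumptions 1–3 and has $\mathcal E\ge c_0$. Its internal weights can be taken constant. In the time-varying classes, its external weights can be taken smooth, periodic and strictly positive.*

Thus, for any fixed tolerance below $c_0$, the largest $\varepsilon$ that guarantees this tolerance is of order $1/\Lambda(m)$. The exponential case occurs even with symmetric external links, as soon as $K_I>1$.

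*Remark 2.* In [3] the coefficients of (2) are then replaced by their time averages. For fixed networks this changes nothing. For time-varying networks it is a second approximation, involving only (2), which we do not study.

## III. Two time-scale estimates

### A. Aggregate state

The first lemma uses the weighted sums of ordered states introduced in [9]; see also [10]. Consider on $N$ nodes the system
$$\dot u_i=\sum_j\beta_{ij}(t)(u_j-u_i)+f_i(t),$$
where $\beta_{ij}\ge0$ and the weights across each cut, in the two directions, are within a factor $K$. Let $u_{(1)}\le\dots\le u_{(N)}$ be the ordered states and $g_r=u_{(r+1)}-u_{(r)}$. Let $w_r^+$ be the weight received by the $r$ lowest nodes from the others, and $w_r^-$ the weight in the other direction.

**Lemma 1.** *(a) If $f=0$, then $\sum_rK^{r-1}u_{(r)}$ is non-increasing.*

*(b) If $u$ stays in $[0,1]^N$, then*
$$\int_0^T\sum_rg_r\min(w_r^+,w_r^-)\,dt\le B\Big(1+\int_0^T\|f\|_1dt\Big),$$
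*where $B$ depends only on $N$ and $K$. For $K>1$ one has $B\le B_KK^{N/2}$, with $B_K$ depending only on $K$.*

*Proof.* Two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. We may therefore differentiate the ordered states using any labeling that sorts them at the current time. For $v_1\le\dots\le v_N$, writing differences as sums of gaps gives
$$\begin{aligned}\frac d{dt}\sum_rv_ru_{(r)}&=\sum_rg_r\sum_{i\le r<j}(v_i\beta_{ij}-v_j\beta_{ji})+\sum_iv_if_i\\&\le\sum_rg_r(v_rw_r^+-v_{r+1}w_r^-)+\|v\|\,\|f\|_1.\end{aligned}$$
The choice $v_r=K^{r-1}$ proves (a).

For (b), let $r_0=\lceil N/2\rceil$ and $v_{r_0}=0$. Put $v_{r+1}=Kv_r+1$ for $r\ge r_0$, and $v_r=Kv_{r+1}-1$ for $r<r_0$. Then $v_rw_r^+-v_{r+1}w_r^-\le-\min(w_r^+,w_r^-)$. Integration proves (b) with $B=\|v\|_1$. ∎

**Lemma 2.** *Under Assumption 1,*
$$\operatorname{diam}(\Phi^k(t,\tau)u)\le Ce^{-\lambda(\tau-t)}\operatorname{diam}u.$$
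*Moreover, $q_*\le q_i^k(t)\le K_I^{s-1}q_*$, where $q_*=(1+K_I+\dots+K_I^{s-1})^{-1}$.*

*Proof.* All internal cuts have weight at least $1$. By Lemma 1(b) and rescaling of the states, the time integral of the diameter is at most $B$ times its initial value. The diameter is non-increasing, so it is at least halved on every interval of length $2B$. The bounds on $q_i^k(t)$ follow from Lemma 1(a), by comparing the initial vectors $\pm e_i$ with their limits $\pm q_i^k(t)\mathbf 1$. ∎

Consequently the weights $b_{kl}$ are cut-balanced with constant $\kappa$, and

$$\sum_lb_{kl}\le\varepsilon,\qquad\sum_kb_{kl}\le\kappa\varepsilon.\tag{3}$$

The identity $q^k(t)^\top=q^k(\tau)^\top\Phi^k(t,\tau)$ also gives $\dot J=JL^I$.

### B. Disagreement variables

Let $z=x-Hy$. Then $Jz=0$ and

$$\dot y=-\bar Ly+f,\qquad f=-JL^Ez.\tag{4}$$

We first remove the initial disagreement. Let $\tilde z$ solve the isolated dynamics from $z(0)$. It satisfies $J\tilde z=0$ and $\|\tilde z(t)\|\le Ce^{-\lambda t}$. The transition matrices of (1) are stochastic, so the solution of (1) starting from $z(0)$ differs from $\tilde z$ by at most $\int_0^\infty\|L^E\tilde z\|dt\le C\varepsilon$. By linearity it suffices to prove Theorem 1 when
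$$x(0)=Hy(0),\qquad y(0)\in[0,1]^m,$$
and we assume this until the end of Section IV. Since the errors are at most $1\le\Lambda(m)$, we may also assume that $\varepsilon$ is below a constant depending on $s,K_I,K_E$.

**Lemma 3.** *There are absolutely continuous functions $d_k$ with $d_k(0)=0$ such that $|z_i|\le d_k\le C\varepsilon$ for $i\in\mathcal C_k$, and*

$$|f_k|\le\sum_lb_{kl}(d_k+d_l),\tag{5}$$

$$\dot d_k\le-\lambda d_k+C\sum_lb_{kl}\big(|y_l-y_k|+d_k+d_l\big).\tag{6}$$

*Proof.* By variation of constants and Lemma 2, the diameter of $x_{\mathcal C_k}(t)$ is at most
$$d_k(t)=C\int_0^te^{-\lambda(t-\tau)}\|(L^Ex)_{\mathcal C_k}(\tau)\|\,d\tau\le C\varepsilon.$$
This diameter bounds $|z_i|$, so (5) follows from (4). For (6), use $q_i^k\ge q_*$ and $|x_j-x_i|\le|y_l-y_k|+d_k+d_l$ for $i\in\mathcal C_k$, $j\in\mathcal C_l$. ∎

In particular $\|f\|\le C\varepsilon^2$, which gives the short-time bound

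$$\|x(t)-H\bar y(t)\|\le C\varepsilon(1+\varepsilon t).\tag{7}$$

### C. Adjoint trajectories

Fix $T>0$. Integrals without limits are over $[0,T]$ until Section IV-D. An *adjoint trajectory* is a solution of $\dot p^\top=p^\top\bar L$ on $[0,T]$ for which $p(T)$ is a positive probability vector. Then every $p(t)$ is a positive probability vector. Weighting convex functions by such trajectories is a standard device for averaging systems; see [11]. For every absolutely continuous $\phi$,

$$\frac d{dt}\sum_kp_k\phi_k=\sum_kp_k\dot\phi_k+\sum_{k,l}p_kb_{kl}(\phi_k-\phi_l).\tag{8}$$

Taking $\phi=y-\bar y$ yields

$$\|y(T)-\bar y(T)\|=\sup_p\Big|\int p^\top f\Big|.\tag{9}$$

For $a,b>0$ let $D(a,b)=a\log(a/b)-a+b$. Taylor's formula and the definition give, for $\vartheta>e$,

$$(a-b)^2\le2\max(a,b)D(a,b),\qquad a\le\frac{D(a,b)}{\log\vartheta-1}\ \text{ if }a>\vartheta b.\tag{10}$$

**Lemma 4.** *In a balanced network, every adjoint trajectory satisfies*
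$$\int\sum_{k,l}b_{kl}D(p_k,p_l)\le\log m.$$

*Proof.* The derivative of $\sum_kp_k\log p_k$ is $\sum_{k,l}b_{kl}p_k\log(p_k/p_l)$. This equals the integrand, because balance gives $\sum_{k,l}b_{kl}(p_l-p_k)=0$. Finally, $\sum_kp_k\log p_k\in[-\log m,0]$. ∎

## IV. Error analysis

In Subsections A–C we bound $\|y(T)-\bar y(T)\|$ by a constant multiple of a finite quantity $R$, or of its supremum over adjoint trajectories, and prove

$$R\le C\varepsilon\Lambda(m)(1+R).\tag{11}$$

If $C\varepsilon\Lambda(m)\le1/2$, this gives $R\le2C\varepsilon\Lambda(m)$, independently of $T$. Otherwise the desired bound follows from $\mathcal E\le1$.

### A. Time-varying unbalanced networks

**Proposition 1.** *If $\kappa>1$, then $\mathcal E\le C\varepsilon\kappa^{m/2}$.*

*Proof.* Put
$$R=\int\sum_{k,l}b_{kl}(d_k+d_l),\qquad V=\int\sum_{k,l}b_{kl}|y_l-y_k|.$$
By (4) and (5), $\|y(T)-\bar y(T)\|\le\int\|f\|_1\le R$. Summing and integrating (6) gives $\int\sum_kd_k\le C(V+R)$. Hence $R\le C\varepsilon(V+R)$ by (3).

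Now apply Lemma 1(b) to (4), with $K=\kappa$. The integrand of $V$ is
$$\sum_rg_r(w_r^++w_r^-)\le(1+\kappa)\sum_rg_r\min(w_r^+,w_r^-).$$
Thus $V\le C\kappa^{m/2}(1+R)$, and (11) follows. ∎

### B. Balanced networks

**Proposition 2.** *If $\kappa=1$, then $\mathcal E\le C\varepsilon m$.*

*Proof.* Let $p^0$ be an adjoint trajectory. By balance, $p=(p^0+\mathbf 1/m)/2$ is another one, and $p_k\ge1/(2m)$. Put
$$R=\int\sum_{k,l}p_kb_{kl}(d_k+d_l),\qquad V=\int\sum_{k,l}p_kb_{kl}|y_l-y_k|,\qquad P=\int\sum_kp_kd_k.$$
Then $|\int(p^0)^\top f|\le2R$. Equations (6) and (8) give $P\le C(V+R)$. By (10), $p_k\le e^2p_l+D(p_k,p_l)$. Combining this with (3), $d_l\le C\varepsilon$ and Lemma 4 gives

$$R\le C\varepsilon P+C\varepsilon\log m\le C\varepsilon(V+R+\log m).\tag{12}$$

To bound $V$, consider the mean difference $\Psi=\frac12\sum_{k,h}p_kp_h|y_k-y_h|\in[0,1]$. Write $\sigma_{kh}=\operatorname{sgn}(y_k-y_h)$, with $\operatorname{sgn}0=0$. By (4) and (8),
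$$\dot\Psi=-\sum_{k,h,l}p_kp_hb_{kl}\Big[|y_l-y_h|-|y_k-y_h|-\sigma_{kh}(y_l-y_k)\Big]+\sum_{k,h}p_kp_h\sigma_{kh}f_k.$$
Each bracket is nonnegative by convexity. Keeping only the terms $h=k$ gives
$$\dot\Psi\le-\sum_{k,l}p_k^2b_{kl}|y_l-y_k|+\sum_kp_k|f_k|.$$
Therefore $V\le2m(1+R)$, and (12) gives (11). ∎

### C. Undirected networks

**Proposition 3.** *An undirected network satisfies $\mathcal E\le C\varepsilon\log m/\log\log m$. If it is fixed, then $\mathcal E\le C\varepsilon\sqrt{\log m}$.*

*Proof.* Here $J=H^\top/s$ and $b_{kl}=b_{lk}$. For $\phi\in\mathbb R^m$ we have $\phi^\top f=-s^{-1}(L^EH\phi)^\top z$, so

$$|\phi^\top f|\le\sum_{k,l}b_{kl}|\phi_k-\phi_l|d_l.\tag{13}$$

For an adjoint trajectory $p$, put
$$R=\int\sum_{k,l}b_{kl}|p_k-p_l|d_l,\qquad W=\int\sum_{k,l}p_kb_{kl}(y_l-y_k)^2,\qquad Z=\int\sum_kp_kd_k^2.$$
By (13), $|\int p^\top f|\le R$.

We first bound $Z$. From (3), (6) and the Cauchy–Schwarz inequality,
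$$\frac d{dt}d_k^2\le-\lambda d_k^2+C\varepsilon\sum_lb_{kl}\big((y_l-y_k)^2+d_k^2+d_l^2\big).$$
Insert this in (8) with $\phi_k=d_k^2$. The terms $p_kb_{kl}d_l^2$ receive the coefficient $C\varepsilon-1\le0$ and can be dropped. The terms $p_kb_{kl}d_k^2$ are absorbed by $-\lambda p_kd_k^2$, since $\varepsilon$ is small. As $d(0)=0$, integration gives $Z\le C\varepsilon W$.

Next, (8) gives
$$\frac d{dt}\sum_kp_ky_k^2=-\sum_{k,l}p_kb_{kl}(y_l-y_k)^2+2\sum_kp_ky_kf_k.$$
Apply (13) with $\phi_k=p_ky_k$ and use $|p_ky_k-p_ly_l|\le|p_k-p_l|+p_l|y_k-y_l|$. This yields
$$W\le1+2R+2\sqrt{\varepsilon WZ}\le1+2R+C\varepsilon W.$$
Hence, for every adjoint trajectory,

$$Z\le C\varepsilon(1+R).\tag{14}$$

In the time-varying case, split $R$ according to whether $p_k\le\vartheta p_l$. On these pairs use Cauchy–Schwarz and the first inequality in (10). On the others use $|p_k-p_l|\le p_k$, the second inequality in (10), and $d_l\le C\varepsilon$. Lemma 4 gives
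$$R\le\sqrt{2\vartheta\varepsilon Z\log m}+\frac{C\varepsilon\log m}{\log\vartheta-1}.$$
Choose $\vartheta=e^2\sqrt{\log m}$. Since $(\log m)^{3/4}\le C\log m/\log\log m$, inequality (14) gives (11).

In the fixed case, $I-\bar L/\varepsilon$ is symmetric, stochastic and commutes with $\bar L$. Thus $p'=(I-\bar L/\varepsilon)p$ is also an adjoint trajectory, and $\sum_kb_{kl}p_k\le\varepsilon p'_l$. Applying Cauchy–Schwarz to all pairs, with $\max(p_k,p_l)\le p_k+p_l$, gives
$$R(p)\le\sqrt{2\varepsilon\big(Z(p)+Z(p')\big)\log m}.$$
By (14), the finite number $\sup_pR(p)$ satisfies (11) with $\Lambda(m)=\sqrt{\log m}$. ∎

### D. Fixed directed networks

For a fixed network we work in the frequency domain. Let
$$F(t)=e^{-Lt}H-He^{-\bar Lt},\qquad F_*=\sup_{t\ge0}\|F(t)\|\le2.$$
For any fixed Laplacian $L$, vector $x_0$ and $\operatorname{Re}\zeta>0$, define
$$G=(\zeta I+L)^{-1},\qquad\hat x=Gx_0,\qquad S_i(\zeta;L,x_0)=|G_{ii}|\sum_{j\neq i}a_{ij}|\hat x_j-\hat x_i|.$$
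The next three lemmas are proved in the Appendix. The first restricts the frequencies that matter at time $T$. The second bounds $\hat F$ by the quantities $S_i$, and the third estimates these quantities.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that, for $T>0$, $\|y_0\|\le1$ and $\Omega=C_1n/T$,*
$$\|F(T)y_0\|\le\frac{F_*}2+C_1\int_{-\Omega}^{\Omega}\|\hat F(1/T+\mathrm i\omega)y_0\|\,d\omega.$$

**Lemma 6.** *Let $L_\theta=L^I/\theta+L^E$. Under Assumptions 1 and 3, if $\varepsilon$ is small, $\operatorname{Re}\zeta>0$ and $|\zeta|\le2\varepsilon$, then*
$$\|\hat F(\zeta)y_0\|\le C\varepsilon\int_0^1\sum_{i\in\mathcal N}S_i(\zeta;L_\theta,Hy_0)\,d\theta.$$

**Lemma 7.** *For every fixed Laplacian $L$, every $\|x_0\|\le1$ and $0<\sigma\le\Omega$,*
$$\int_{-\Omega}^{\Omega}S_i(\sigma+\mathrm i\omega;L,x_0)\,d\omega\le C\sqrt{\Omega/\sigma},$$
*with an absolute constant $C$.*

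**Proposition 4.** *A fixed network satisfying Assumptions 1 and 3 has $\mathcal E\le C\varepsilon m^{3/2}$. Assumption 2 is not needed.*

*Proof.* Fix $T$ and let $\Omega=C_1n/T$. If $\Omega>\varepsilon$, then (7) gives $\|F(T)\|\le C\varepsilon m$. Otherwise Lemmas 5–7 give
$$\|F(T)\|\le F_*/2+C\varepsilon n\sqrt{\Omega T}\le F_*/2+C\varepsilon m^{3/2}.$$
Take the supremum over $T$ and note that $y-\bar y=JFy(0)$. ∎

*Proof of Theorem 1.* Propositions 1–4 cover the six classes. The bound on $x-H\bar y$ follows from $\|z\|\le C\varepsilon$ and the treatment of the initial disagreement in Section III-B. ∎

*Remark 3.* The same argument gives a transient counterpart of the perturbation bound in [7]. If two fixed Laplacians of size $n$ satisfy $|a'_{ij}-a_{ij}|\le\delta\min(a_{ij},a'_{ij})$, then
$$\sup_{t\ge0}\|e^{-L't}-e^{-Lt}\|\le C\delta n^{3/2}$$
with $C$ absolute. Indeed, the proof of Lemma 5 applies to this pair with $H=I$. Along the segment from $L$ to $L'$, the derivative of $Gx_0$ is $-G(L'-L)\hat x$. Its norm is at most $\delta\sum_iS_i$ because $|G_{ji}|\le|G_{ii}|$, and Lemma 7 concludes.

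## V. Worst-case networks

We use the Markov chain interpretation of (1). Fix a horizon $T$. The *fine walker* jumps from agent $i$ to agent $j$ at rate $a_{ij}(T-t)$, and the *coarse walker* jumps from cluster $k$ to cluster $l$ at rate $b_{kl}(T-t)$. Start them from $q^k(T)$ and from $k$, respectively. If $x(0)$ is the indicator of a union $U$ of clusters, then $y_k(T)$ and $\bar y_k(T)$ are their probabilities of ending in $U$. It is therefore enough to separate these probabilities by a constant. Links and schedules are described from the walkers' point of view.

Write $(k,i)$ for the $i$-th agent of cluster $k$. In each example all clusters have the same fixed internal graph, of one of two kinds.

- In a *complete* cluster all weights equal $1$, and $q_i=1/s$.
- In a *biased* cluster the links $i\to i+1$ have weight $1$ and the links $i+1\to i$ have weight $K_I$, so $q_1/q_s=K_I^{s-1}$.

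Both satisfy Assumption 1. Unused clusters are left isolated. Each example has a parameter $\eta$ and satisfies Assumption 3 with $\varepsilon=C\eta$. The letter $\Gamma$ denotes a large constant chosen before $m\to\infty$.

A *ramp* of length $M$ consists of biased clusters $0,\dots,M$, with links $(k,1)\to(k+1,s)$ of weight $K_E\eta$ and reverse links of weight $\eta$. It satisfies Assumption 2. By detailed balance, $\kappa^kq_i$ and $\kappa^k$ are stationary measures of the two walkers. We call cluster $0$ the bottom and cluster $M$ the top.

### A. Time-varying networks

A *burst* on an ordered triple of clusters lasts one time unit. During it, agent $1$ of the middle cluster is joined to agent $1$ of each of the other two by symmetric links of weight $\eta$, and these clusters have no other external links.

External jumps during a burst do not change the index $i$ of the fine walker. The index is thus a Markov chain on its own, with stationary law $q$. Start it from $q$, and let $\ell$ be the time it spends at $1$ during the burst. Given the path of the index, a walker starting in the first cluster ends in the third with probability $\eta^2\ell^2/2+O(\eta^3)$. For the coarse walker this probability is $\eta^2q_1^2/2+O(\eta^3)$. Since $\ell$ is non-constant with mean $q_1$,

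$$\alpha:=\tfrac12\mathbb E\ell^2>\tfrac12q_1^2=:\bar\alpha.\tag{15}$$

So the aggregate system misjudges two consecutive jumps by a constant factor. The next two examples make such jumps decisive.

**Example 1 (Unbalanced).** Take two ramps of length $M=\lfloor m/2\rfloor-1$, and let $\eta=\Gamma\kappa^{-M}$. Repeat two phases.

1. Activate only the ramps, until either walker, from any starting point, is within total variation distance $\eta^3$ of the stationary law of its current ramp.
2. Switch off the ramps. Apply a burst to the top of the first ramp, the bottom of the first ramp and the bottom of the second ramp.

At stationarity the top has probability $\beta+o(1)$, where $\beta=1-1/\kappa$, and the bottom has probability at most $\eta/\Gamma$. In each period, whatever its past, a fine walker in the first ramp passes to the second with probability
$$\eta^2\big(\alpha\beta+O(1/\Gamma)+o(1)\big).$$
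From the second ramp it returns with probability at most $\eta^2/\Gamma+\eta^3$.

Start in the first ramp and run $\lfloor\eta^{-2}\rfloor$ periods. The fine walker ends in the first ramp with probability $e^{-\alpha\beta}+O(1/\Gamma)+o(1)$. The same holds for the coarse walker with $\bar\alpha$ in place of $\alpha$. By (15), the two probabilities are separated when $\Gamma$ is large.

**Example 2 (Undirected).** Symmetric links cannot keep a cluster almost unoccupied as a ramp does, so we use new clusters for every burst. Let
$$\eta=5\log\log m/\log m,\qquad N=\lfloor\eta^{-2}\rfloor,\qquad r=\lceil2/\eta\rceil.$$
For each $S\subseteq\{1,\dots,N\}$ with $|S|\le r$, take two complete clusters $X_S$ and $Y_S$. Their number is at most $2(N+1)^r=m^{4/5+o(1)}$, which is less than $m$ for large $m$.

During the $j$-th time unit, $1\le j\le N$, apply bursts to the disjoint triples
$$(X_S,\ X_{S\cup\{j\}},\ Y_{S\cup\{j\}}),\qquad S\subseteq\{1,\dots,j-1\},\quad|S|<r.$$
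Start at $X_\emptyset$. A walker that ends a burst in a $Y$ cluster stays there.

First disregard the restriction on $|S|$. A walker that is still in an $X$ cluster then begins each burst in the first cluster of a triple. Given the path of the index, the fine walker ends in an $X$ cluster with probability
$$\prod_{j=1}^N\big(1-\eta^2\ell_j^2/2+O(\eta^3)\big),$$
where $\ell_j$ is the value of $\ell$ in the $j$-th burst. By the ergodic theorem and bounded convergence, the expectation tends to $e^{-\alpha}$. For the coarse walker the limit is $e^{-\bar\alpha}$.

The restriction matters only if $|S|$ reaches $r$. The number of increases of $|S|$ is stochastically dominated by a binomial variable with parameters $N$ and $\eta$. By Chebyshev's inequality it reaches $r$ with probability $O(\eta)$, so the two limits are unchanged.

### B. Fixed networks

**Example 3 (Undirected).** We use the concentration of the depth of a walk on a tree, which also underlies the cutoff phenomenon in [13]. Place complete clusters on a binary tree of depth $h=\lfloor\log_2m\rfloor-1$. Join agent $2$ of each parent to agent $1$ of each child with symmetric weight $\eta=\Gamma/\sqrt h$.

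Let $\bar v=\eta/s$ and $v=\eta/(s+3\eta)$. Put $\chi_1=-v$, $\chi_2=2v$, and $\chi_i=0$ otherwise. Until the root or a leaf is reached,
$$\text{depth}-\bar vt\qquad\text{and}\qquad\text{depth}+\chi_{\text{index}}-vt$$
are martingales for the coarse and fine walkers, respectively. To check the second, note that $\eta(1-3v)=sv$. The drifts of $\text{depth}+\chi_{\text{index}}$ at index $1$, at index $2$ and elsewhere are
$$v+sv-\eta(1-3v),\qquad v-2sv+2\eta(1-3v),\qquad v,$$
and all three equal $v$. Both stopped martingales have variance $O(1+\eta t)$.

Start at depth $\lfloor h/4\rfloor$ and take $T=h/(2\bar v)$. The difference of the drifts accumulates to $\Delta=(\bar v-v)T\asymp\Gamma\sqrt h$. By Doob's inequality, each stopped martingale stays within $\Delta/3$ of its initial value with probability $1-O(\Gamma^{-2})$. On these events, for large $m$, the root and the leaves are not reached, and the final depths lie on opposite sides of $3h/4-\Delta/2$.

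The last two examples are cycles that the walkers traverse at different speeds.

**Lemma 8.** *Two walkers go round a cycle of $M$ stages from the first stage. Suppose that the time needed for $N$ laps and $j\le M$ further stages has variance at most $C(N+1)M$ for both, and has means*
$$N\mu+j+o(M)\qquad\text{and}\qquad N(\mu+\Delta)+j+o(M),$$
*uniformly in $N$ and $j$, where $1\le\Delta=o(M)$. For large $M$ there is a time at which the first walker is in the second half of the cycle and the second walker is in the first half, each with probability $1-O(1/\Delta)$.*

*Proof.* Take $N=\lfloor M/(2\Delta)\rfloor$ and $T=N\mu+3M/4$. After $N$ laps, each walker enters its designated half at mean time $T-M/4+o(M)$ and leaves it at mean time $T+M/4+o(M)$. These times have variance $O(M^2/\Delta)$. Apply Chebyshev's inequality. ∎

**Example 4 (Balanced).** Arrange $M=m$ complete clusters in a cycle, with links $(k,1)\to(k+1,2)$ of weight $\eta=\Gamma/m$. Assumption 2 holds with $K_E=1$.

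The coarse sojourn times are exponential with mean $s/\eta$. The fine walker enters at agent $2$ and needs mean time $1$ to reach agent $1$. It then spends a total time at agent $1$ that is exponential with rate $\eta$, making excursions of mean length $1$ at rate $s-1$. Its sojourn times are therefore independent, with mean $1+s/\eta$ and variance $O(\eta^{-2})$. The mean of the first sojourn differs by $O(1)$. In the time unit $s/\eta$, Lemma 8 applies with $\mu=M$ and $\Delta=\Gamma/s$.

**Example 5 (Unbalanced).** Let $M=\lfloor m/4\rfloor$ and $\eta=\Gamma M^{-3/2}$. A *twisted ramp* has biased clusters, links $(k,1)\to(k+1,1)$ of weight $K_E\eta$, and links $(k+1,s)\to(k,1)$ of weight $\eta$. Its aggregate weights are those of an ordinary ramp.

Form a *trap* from an ordinary ramp of length $M$ and a twisted ramp of length $M'=M+\lceil\log_\kappa\sqrt M\rceil$ with a common bottom cluster. Let $\pi$ be the stationary measure of the fine walker in the trap, normalized by $\pi(0,1)=q_1$. On the ordinary ramp $\pi(k,i)=\kappa^kq_i$. On the twisted ramp, conservation of flow gives, for $k\ge1$ and $i<s$,
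$$\pi(k,s)=K_E\pi(k-1,1),\qquad\pi(k,i)=K_I\pi(k,i+1)+\eta\pi(k,s).$$
Hence $\pi(k,1)=\kappa(1+c\eta)\pi(k-1,1)$, where $c=\sum_{j=1}^{s-1}K_I^{-j}>0$. Cluster $k$ of the twisted ramp thus has mass $\kappa^k(1+c\eta)^k(1+O(\eta))$, against $\kappa^k$ for the coarse walker.

Now form a cycle whose $M$ stages are $M-1$ single biased clusters followed by the trap. For large $m$ this uses at most $4M$ clusters. The *gate* of a single cluster is its agent $1$, and the gate of the trap is agent $1$ at the top of its ordinary ramp. Link each gate to the next with weight $\rho\le\eta$. Assumption 2 holds, since it holds separately for the ramps and for the cycle.

The sojourn times are independent. For the fine walker, a sojourn ends when the time spent at the gate reaches an exponential variable of rate $\rho$. Decomposing into excursions from the gate shows that its mean is $1/(\rho\pi_g)$ and its variance is $1/(\rho\pi_g)^2+\xi/\rho$. Here $\pi_g$ is the stationary probability of the gate within its stage, and $\xi$ does not depend on $\rho$. The same holds for the coarse walker, with the cluster containing the gate and with rate $\rho q_1$. Choose $\rho$ so small that each variance is at most twice the squared mean. The fine walker needs an additional time $O(1)$ to reach its first gate, which is negligible.

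In the time unit $1/(\rho q_1)$, a single cluster has mean sojourn $1$. The mean sojourn in the trap is $\kappa^{-M}$ times its total mass. Since $\eta M\to0$, this is of order $\sqrt M$ for both walkers, and the two values differ by
$$\Delta=\sum_{k=1}^{M'}\kappa^{k-M}\Big((1+c\eta)^k(1+O(\eta))-1\Big)\asymp\eta M^{3/2}=\Gamma.$$
A lap has variance $O(M)$, so Lemma 8 applies.

*Proof of Theorem 2.* Examples 1–5 cover the six classes, with Example 4 serving for both balanced classes. Once $\Gamma$ is fixed, each has $\eta\le C/\Lambda(m)$ and an error bounded below by a positive constant at a finite time $T$.

For the last assertion, extend the external weights periodically, mollify them in time, and add a small common weight to all pairs of agents in different clusters. These operations preserve Assumption 2, preserve symmetry where it holds, and leave $J$ unchanged. Assumption 3 still holds after enlarging $C_0$. The weights change arbitrarily little in $L^1[0,T]$, and so does the error at time $T$. ∎

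## VI. Conclusion

For cut-balanced networks with clusters of a common fixed size, we have determined the order of the coupling ratio below which the aggregate system (2) is guaranteed to be accurate at all times. Time variation changes this threshold slightly for undirected networks, leaves its order unchanged for balanced networks, and turns it from polynomial to exponential for unbalanced ones. The lower bounds concern system (2), and a reduced model with higher-order corrections may tolerate stronger coupling. Unequal clusters and the optimal dependence of the constants on $s$ are not treated here.

## Appendix

*Proof of Lemma 5.* We use Yao's theorem [12]: if $g$ is the density of the absorption time of a continuous-time Markov chain with $N$ transient states, then $g(t)/t^{N-1}$ is non-increasing.

Let $L$ be an irreducible Laplacian of size $N$, and add absorption at rate $\xi$ in state $j$. From state $i$, the absorption time has density $\xi(e^{-(L+\xi e_je_j^\top)t})_{ij}$. Letting $\xi\to0$ shows that $(e^{-Lt})_{ij}/t^{N-1}$ is non-increasing. By continuity this holds for every Laplacian. So the derivative of each entry of $e^{-Lt}$ is at most $(N-1)/t$ times that entry. The derivatives in a row sum to zero, whence

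$$\|Le^{-Lt}\|\le2(N-1)/t.\tag{16}$$

For $0\le u\le t$ we have $F(t)=e^{-L(t-u)}F(u)+F(t-u)e^{-\bar Lu}$. Average over $u\in[t/3,2t/3]$ and replace $u$ by $t-u$ in the second term:
$$F(t)=\frac3t\int_{t/3}^{2t/3}\Big(e^{-L(t-u)}F(u)+F(u)e^{-\bar L(t-u)}\Big)du.$$
Differentiating and using (16) gives $\|\dot F(t)\|\le CnF_*/t$. All constants in this proof are absolute.

Let $g(t)=e^{-t/T}F(t)y_0$ for $t\ge0$, and $g(t)=0$ for $t<0$. Then $\|g(T+u)-g(T)\|\le CnF_*|u|/T$ for all real $u$. For $|u|\le T/2$ this follows from the derivative bound, and otherwise from $\|g\|\le F_*$.

Fix a Schwartz function $\varphi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Put $\varphi_\Omega(t)=\Omega\varphi(\Omega t)$. Then
$$\|g(T)-(\varphi_\Omega*g)(T)\|\le\frac{CnF_*}{\Omega T}\le\frac{F_*}{2e}$$
if $C_1$ is large. By Fourier inversion,
$$\|(\varphi_\Omega*g)(T)\|\le C\int_{-\Omega}^\Omega\|\hat F(1/T+\mathrm i\omega)y_0\|\,d\omega.$$
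Since $F(T)y_0=e\,g(T)$, the lemma follows. ∎

*Proof of Lemma 6.* Let $G=(\zeta I+L_\theta)^{-1}$ and $\hat x=GHy_0$. Apply (7) to the network $L^I+\theta L^E$ at time $t/\theta$. This gives
$$\|e^{-L_\theta t}H-He^{-\bar Lt}\|\le C\varepsilon\theta(1+\varepsilon t).$$
Hence $GH\to H(\zeta I+\bar L)^{-1}$ as $\theta\to0$. Since $\partial_\theta G=\theta^{-2}GL^IG$,

$$\hat F(\zeta)y_0=\int_0^1\theta^{-2}GL^I\hat x\,d\theta.\tag{17}$$

Fix a cluster $\mathcal C=\mathcal C_k$ with complement $\mathcal O$, and let $A$ be the matrix of weights. Block elimination gives
$$G_{\mathcal{CC}}=(L^k/\theta+\Sigma)^{-1},\qquad G_{\mathcal{OC}}=\Pi G_{\mathcal{CC}},$$
where
$$\Pi=(\zeta I+(L_\theta)_{\mathcal{OO}})^{-1}A_{\mathcal{OC}},\qquad\Sigma=\zeta I+L^E_{\mathcal{CC}}-A_{\mathcal{CO}}\Pi.$$
The entry $\Pi_{oj}$ is the expectation of $e^{-\zeta\tau}$ on the event that the walker started at $o$ first enters $\mathcal C$ at $j$, at time $\tau$. Thus $\|\Pi\|\le1$ and $\|\Sigma\|\le4\varepsilon$.

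Put $r=\|G_{\mathcal{CC}}\|$. From $G_{\mathcal{CC}}\Sigma\mathbf 1=\mathbf 1$ we get $1\le4\varepsilon r$. Therefore

$$\max\big(\|G_{\mathcal{CC}}L^k\|,\ \|L^kG_{\mathcal{CC}}\|\big)\le\theta(1+4\varepsilon r)\le8\theta\varepsilon r.\tag{18}$$

Let $P=\mathbf 1(q^k)^\top$ and $L^\#=\int_0^\infty(e^{-L^kt}-P)dt$. Lemma 2 gives $\|L^\#\|\le C$, and $I-P=L^\#L^k=L^kL^\#$. By (18),
$$\|G_{\mathcal{CC}}-PG_{\mathcal{CC}}P\|\le C\varepsilon r.$$
The matrix $PG_{\mathcal{CC}}P$ is a scalar multiple of $P$, and the scalar has modulus at least $(1-C\varepsilon)r$. As $q_i^k\ge q_*$ and $\varepsilon$ is small, it follows that $r\le C|G_{ii}|$ for every $i\in\mathcal C$.

Let $a_{ij}^\theta$ be the weights of $L_\theta$. Every directed cut of $\mathcal C$ contains a link of weight at least $1/(\theta s^2)$, so these links form a strongly connected graph. Summing along a simple path gives
$$\max_{i,j\in\mathcal C}|\hat x_j-\hat x_i|\le\theta s^2\sum_{i,j\in\mathcal C}a^\theta_{ij}|\hat x_j-\hat x_i|.$$
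Using $L^k\mathbf 1=0$, (18) and $\|\Pi\|\le1$, we obtain
$$\|G_{\mathcal{NC}}L^k\hat x_{\mathcal C}\|\le8\theta\varepsilon r\max_{i,j\in\mathcal C}|\hat x_j-\hat x_i|\le C\varepsilon\theta^2\sum_{i\in\mathcal C}S_i(\zeta;L_\theta,Hy_0).$$
Sum over the clusters and substitute in (17). ∎

*Proof of Lemma 7.* All constants in this proof are absolute. Let $X$ be the Markov chain with generator $-L$, and let $\tau$ be its hitting time of $i$. Define a finite measure on $(0,\infty]$ by
$$\nu=\sum_{j\ne i}a_{ij}\,\mathbb P_j(\tau\in\cdot),$$
and put $\phi_j=\mathbb E_je^{-\zeta\tau}$, with $e^{-\zeta\infty}=0$. The strong Markov property gives $G_{ji}=\phi_jG_{ii}$. The $(i,i)$ entry of $(\zeta I+L)G=I$ then yields
$$\frac1{G_{ii}}=\psi(\zeta):=\zeta+\int(1-e^{-\zeta t})\,\nu(dt).$$
Similarly, for $j\ne i$,

$$\hat x_j-\hat x_i=\hat u_j-(1-\phi_j)\hat x_i,\qquad u_j(t)=\mathbb E_j[x_0(X_t);\tau>t].\tag{19}$$

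Write $\zeta=\sigma+\mathrm i\omega$ and $h=1/(2\Omega)$, and let $\|\cdot\|_2$ be the $L^2$ norm over $|\omega|\le\Omega$. On the positive axis $\psi(r)$ increases and $\psi(r)/r$ is non-increasing. Moreover,

$$\operatorname{Re}\psi(\zeta)\ge\psi(\sigma),\qquad\int\min(t/h,1)\,\nu(dt)\le C\psi(\Omega).\tag{20}$$

The function $\operatorname{Re}(1/\psi)$ is positive, bounded and harmonic on $\operatorname{Re}\zeta\ge\sigma$. Poisson's formula at the point $\sigma+\Omega$, followed by (20), gives

$$\int_{-\Omega}^\Omega\frac{\operatorname{Re}\psi}{|\psi|^2}\,d\omega\le\frac{2\pi\Omega}{\psi(\Omega)},\qquad\|1/\psi\|_2^2\le\frac{2\pi\Omega}{\psi(\sigma)\psi(\Omega)}.\tag{21}$$

We first treat the term $(1-\phi_j)\hat x_i$ in (19). We have $\sum_ja_{ij}|1-\phi_j|\le I_1+I_2$, where $I_1$ and $I_2$ are the integrals of $|1-e^{-\zeta t}|$ against $\nu$ over $t\le h$ and $t>h$. For $|w|\le1$ one has $|1-w|^2\le2\operatorname{Re}(1-w)$. Hence, by Cauchy–Schwarz and (20),
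$$I_2^2\le2\nu((h,\infty])\operatorname{Re}\psi\le C\psi(\Omega)\operatorname{Re}\psi.$$
For $t\le h$ we have $|\zeta t|\le1$, so $(1-e^{-\zeta t})/(\zeta t)$ lies within $e-2<3/4$ of $1$. It thus has modulus at most $2$ and real part at least $1/4$. Consequently
$$I_1\le2|\zeta|\int_{t\le h}t\,\nu(dt)\le8\Big|\zeta+\int_{t\le h}(1-e^{-\zeta t})\,\nu(dt)\Big|\le8(|\psi|+I_2).$$
With (21), these bounds give $\|(I_1+I_2)/\psi\|_2^2\le C\Omega$. Plancherel's theorem gives $\|\hat x_i\|_2^2\le\pi/\sigma$. By Cauchy–Schwarz, this term contributes at most $C\sqrt{\Omega/\sigma}$ to the integral of $S_i$.

For the other term, write $u_j=u_j^-+u_j^+$, with the two parts supported on $t\le h$ and $t>h$. Since $|u_j(t)|\le\mathbb P_j(\tau>t)$, inequality (20) gives $\sum_ja_{ij}|\hat u_j^-|\le Ch\psi(\Omega)$. Thus
$$\Big\|\sum_ja_{ij}|\hat u_j^-|\Big\|_2^2\le\frac{C\psi(\Omega)^2}\Omega\le\frac{C\psi(\Omega)\psi(\sigma)}\sigma.$$
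By Plancherel's theorem,
$$\|\hat u_j^+\|_2^2\le2\pi\,\mathbb P_j(\tau>h)\int_0^\infty e^{-\sigma t}\,\mathbb P_j(\tau>t)\,dt=\frac{2\pi}\sigma\,\mathbb P_j(\tau>h)\,\mathbb E_j(1-e^{-\sigma\tau}).$$
Cauchy–Schwarz in $j$ and (20) then give
$$\Big(\sum_ja_{ij}\|\hat u_j^+\|_2\Big)^2\le\frac{C\psi(\Omega)\psi(\sigma)}\sigma.$$
Combining these two estimates with the bound on $\|1/\psi\|_2$ in (21) shows that the terms $\hat u_j$ also contribute at most $C\sqrt{\Omega/\sigma}$. ∎

## References

[1] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[2] E. Bıyık and M. Arcak, "Area aggregation and time-scale modeling for sparse nonlinear networks," *Systems & Control Letters*, vol. 57, 2008.

[3] S. Martin, I.-C. Morărescu and D. Nešić, "Time scale modeling for consensus in sparse directed networks with time-varying topologies," in *Proc. IEEE Conf. Decision and Control*, 2016; arXiv:1608.08384.

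[4] S. Martin, I.-C. Morărescu and D. Nešić, "Consensus and influence power approximation in time-varying and directed networks subject to perturbations," *Int. J. Robust and Nonlinear Control*, 2019, doi:10.1002/rnc.4564.

[5] A. Dutta, A. M. Boker and T. T. Doan, "Convergence rates of distributed consensus over cluster networks: A two-time-scale approach," arXiv:2104.07781, 2021.

[6] F. Michel and M. Siegle, "Formal error bounds for the state space reduction of Markov chains," arXiv:2403.07618, 2024.

[7] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numerische Mathematik*, vol. 65, 1993.

[8] E. Thiede, B. Van Koten and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," *SIAM J. Matrix Analysis and Applications*, vol. 36, 2015.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

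[10] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," *SIAM J. Control and Optimization*, vol. 51, 2013.

[11] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[12] R. Yao, "A proof of the steepest increase conjecture of a phase-type density," *Stochastic Models*, vol. 18, 2002.

[13] E. Lubetzky and A. Sly, "Cutoff phenomena for random walks on random regular graphs," *Duke Mathematical Journal*, vol. 153, 2010.
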